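# Sign-Full Random Projections in Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-full random projections estimate the cosine similarity $\rho$ of two vectors from the signs of one set of Gaussian projections and the full values of the other. Li (2018) found the asymptotic normal law of a normalized estimator for this setting. As $\rho\to1$, its asymptotic variance is $\frac{4}{3\pi}$ times that of the sign-sign estimator.

This note gives a shorter proof, for all $\rho\in[-1,1]$ at once. In polar coordinates the two signs disagree on a wedge of angle $\theta=\cos^{-1}\rho$, so the required moments are multiples of $\int_0^\theta\sin^p t\,dt$ for $p=1,2,3$. The constant $\frac4{3\pi}$ then follows from $\sin t\sim t$. The bias and variance remainders stated by Li, and the other theorems of that paper, are also proved. The proofs are collected in the appendices.

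## 1. Introduction

Let $u,v\in\mathbb R^D$ be unit vectors with $\langle u,v\rangle=\rho=\cos\theta$, where $0\le\theta\le\pi$. Projecting both onto a vector $r$ of iid $N(0,1)$ entries gives
$$x=\langle u,r\rangle,\qquad y=\langle v,r\rangle,$$
a standard bivariate normal pair with correlation $\rho$. The task is to estimate $\rho$ from $k$ independent copies $(x_j,y_j)$.

Say that an estimator $\hat\mu$ of $\mu$ has **variance factor** $V$ if, as $k\to\infty$ with $\rho$ fixed,
$$\sqrt k\,(\hat\mu-\mu)\overset{D}{\Longrightarrow}N(0,V),\qquad E(\hat\mu)=\mu+O\Big(\frac1k\Big),\qquad Var(\hat\mu)=\frac Vk+O\Big(\frac1{k^2}\Big).\tag{1}$$
All three properties will come from the classical delta method (Cramér, 1946; Hurt, 1976), in the following form.

**Lemma 1.** *Let $\xi$ be the average of $k$ iid copies of a centered random vector $Z$ with $E|Z|^4<\infty$. Suppose that $\hat\mu$ is bounded, and that whenever $|\xi|\le\epsilon$,*
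$$\hat\mu-\mu=L(\xi)+Q(\xi)+O(|\xi|^3),$$
*where $L$ is a linear form and $Q$ is a quadratic form. Here $\epsilon>0$, $L$, $Q$ and all bounds are nonrandom and independent of $k$. Then $\hat\mu$ has variance factor $Var(L(Z))$.*

**Proof:** Appendix A. $\square$

### 1.1 Estimation from Two Signs

Sheppard's (1899) formula
$$Pr(xy<0)=\theta/\pi\tag{2}$$
is the basis of sign-sign projections (Goemans and Williamson, 1995; Charikar, 2002). It is also the case $p=0$ of Lemma 3 below. By Lemma 1, the estimator $\hat\rho_1=\cos\big(\frac\pi k\sum_j1_{x_jy_j<0}\big)$ has variance factor
$$V_1=(\pi\sin\theta)^2\,\frac\theta\pi\Big(1-\frac\theta\pi\Big)=\theta(\pi-\theta)\sin^2\theta.\tag{3}$$

### 1.2 Estimation from a Sign and a Full Projection

Li (2018) analyzed five estimators based on $(sgn(x_j),y_j)$. The main result there is the limit law of the recommended estimator $\hat\rho_{s,n}$ and its comparison with $\hat\rho_1$ (Li's Theorem 6 and Lemma 7). These are Theorem 5 and Lemma 6 below, and Appendices A–D contain their entire proof.

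The only earlier derivation I know is Li's. It reduces the moments to three integrals $\int_0^\infty t^pe^{-t^2/2}\Phi(ct)\,dt$, where $\Phi$ is the normal cdf. Two are integrated by parts. The third needs a corrected entry from a table of error-function integrals, and three cases according to the sign of $\rho$. The constant $\frac4{3\pi}$ then comes from cancellation between series for an arctangent and a square root. The present proof keeps the delta method, which Li also uses, and replaces all of these steps by one wedge identity.

The ingredients are known. The wedge is the standard argument for (2), as in Goemans and Williamson (1995). Wellner and Smythe (2002) and Cho and Saul (2011), among others, compute related Gaussian expectations in polar coordinates. Dong, Charikar and Li (2008) already used an unquantized query with cosine sketches. As I recall their argument, it weights each disagreeing bit by the query's distance to the hyperplane and obtains a mean proportional to $1-\cos\theta$, which corresponds to $p=1$ in Lemma 3. The contribution here is to derive the whole variance analysis from the same wedge.

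## 2. Estimators from Sign-Full Data

The benchmark is the maximum likelihood estimator (MLE) $\hat\rho_m$. The analysis of the other estimators does not depend on it. Let $\phi$ be the standard normal density, and put $h=\phi/\Phi$ and $T=sgn(x)y$.

**Theorem 2** (Li's Theorem 1). *Let $|\rho|<1$ and $c=\rho/\sqrt{1-\rho^2}$. If the $T_j$ take both signs, then $\hat\rho_m=\hat c/\sqrt{1+\hat c^2}$, where $\hat c$ is the unique solution of*
$$\sum_{j=1}^kT_j\,h(\hat c\,T_j)=0.$$
*Otherwise, an event of exponentially small probability, $\hat\rho_m$ is their common sign. The MLE has variance factor*
$$V_m=\frac{(1-\rho^2)^3}{E\big(T^2h^2(cT)\big)}.$$

**Proof:** Appendix E, which also shows that the two further terms in Li's expression for $1/V_m$ vanish. $\square$

The four explicit estimators are built from
$$w=\sqrt{2\pi}\,|y|\,1_{xy<0},\qquad g=\sqrt{\pi/2}\;sgn(x)\,y.$$
Almost surely, $|y|1_{xy<0}$ equals Li's $y_-1_{x\ge0}+y_+1_{x<0}$, and $g=\sqrt{\pi/2}\,|y|-w$. One identity therefore serves for all four.

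**Lemma 3.** *For $p\ge0$ and $0\le\theta\le\pi$,*
$$E\big(|y|^p1_{xy<0}\big)=\frac{2^{p/2}\,\Gamma(1+p/2)}{\pi}\int_0^\theta\sin^pt\,dt.\tag{4}$$
*In particular,*
$$E(w)=\int_0^\theta\sin t\,dt=1-\rho,\tag{5}$$
$$E(w^2)=4\int_0^\theta\sin^2t\,dt=2\theta-\sin2\theta,\tag{6}$$
$$E(wy^2)=3\int_0^\theta\sin^3t\,dt=(1-\rho)^2(2+\rho).\tag{7}$$

**Proof:** Appendix B. $\square$

Subtracting from $E|y|$ and $E(y^2)$ gives the moments on the event that the signs agree:
$$E\big(|y|1_{xy>0}\big)=\frac{1+\rho}{\sqrt{2\pi}},\qquad E\big(y^21_{xy>0}\big)=1-\frac{2\theta-\sin2\theta}{2\pi}.$$
Together with (5) and (6), this is Li's Theorem 5, where $\theta$ is written as $\pi1_{\rho<0}+\tan^{-1}(\sqrt{1-\rho^2}/\rho)$.

The first two estimators average $g$, without and with normalization:
$$\hat\rho_g=\frac1k\sum_{j=1}^kg_j,\qquad\hat\rho_{g,n}=\frac{\sum_jg_j}{\sqrt k\sqrt{\sum_jy_j^2}}.$$

**Theorem 4** (Li's Theorems 3 and 4). *For $-1\le\rho\le1$, the first four moments of $T$ are $\sqrt{2/\pi}\,\rho$, $\,1$, $\,\sqrt{2/\pi}\,(3\rho-\rho^3)$ and $3$. The estimator $\hat\rho_g$ is unbiased with variance $V_g/k$, and $\hat\rho_{g,n}$ estimates $\rho$ with variance factor $V_{g,n}$, where*
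$$V_g=\frac\pi2-\rho^2,\qquad V_{g,n}=V_g-\rho^2\Big(\frac32-\rho^2\Big).$$

**Proof:** Appendix C. $\square$

Neither factor vanishes at $\rho=1$. Averaging $w$ instead removes this defect:
$$\hat\rho_s=1-\frac1k\sum_{j=1}^kw_j,\qquad\hat\rho_{s,n}=1-\frac{\sum_jw_j}{\sqrt k\sqrt{\sum_jy_j^2}}.$$

**Theorem 5** (main theorem; Li's Theorem 6). *For $-1\le\rho\le1$, the estimator $\hat\rho_s$ is unbiased with variance $V_s/k$, and $\hat\rho_{s,n}$ estimates $\rho$ with variance factor $V_{s,n}$, where*
$$V_s=2\theta-\sin2\theta-(1-\rho)^2,\qquad V_{s,n}=V_s-\frac{(1-\rho)^2}{2}\big(1-2\rho-2\rho^2\big).\tag{8}$$

**Proof:** Appendix C. $\square$

*Remark on scaling.* The printed statement of Li's Theorem 6 mixes two scales. Its ratio omits the factor $\sqrt{2\pi}$, so that ratio has limiting variance $V_{s,n}/(2\pi)$. Also, the denominator $4\pi$ in Li's equation (22) should be $2$, as in (8). Formula (8) agrees with what Li actually computes in Appendix F and with the values in Li's Lemma 7. Likewise, the unscaled ratio in Li's Theorem 4 has limiting variance $\frac2\pi V_{g,n}$.

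The last statement compares these estimators with sign-sign projections.

**Lemma 6** (Li's Lemma 7). *At $\rho=0$,*
$$\frac{V_m}{V_1}=\frac{V_g}{V_1}=\frac{V_{g,n}}{V_1}=\frac2\pi,\qquad\frac{V_s}{V_1}=\frac4\pi-\frac4{\pi^2},\qquad\frac{V_{s,n}}{V_1}=\frac4\pi-\frac6{\pi^2}.$$
*As $|\rho|\to1$, $V_1\sim2\sqrt2\,\pi(1-|\rho|)^{3/2}$. As $\rho\to1$,*
$$\frac{V_s}{V_1},\ \frac{V_{s,n}}{V_1}\longrightarrow\frac4{3\pi},\qquad\frac{V_g}{V_1},\ \frac{V_{g,n}}{V_1}\longrightarrow\infty.$$

**Proof:** Appendix D. $\square$

## 3. Conclusion

The sign-sign estimator counts the samples that fall in a wedge, and the recommended sign-full estimator weights those samples by $|y|$. Integrating powers of the sine over the wedge gives both variance factors. For a thin wedge they are asymptotic to $\pi\theta^3$ and $\frac43\theta^3$, which explains the ratio $\frac4{3\pi}$.

## Appendix A. Proof of Lemma 1

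Put $\Delta=\hat\mu-\mu$. For $|\xi|\le\epsilon$, the hypothesis gives
$$\Delta=L(\xi)+O(|\xi|^2),\qquad\Delta^2=L(\xi)^2+2L(\xi)Q(\xi)+O(|\xi|^4).$$
Both estimates also hold for $|\xi|>\epsilon$, because $\Delta$ is bounded.

We have $E|\xi|^2=O(1/k)$. Every monomial of degree three or four in $\xi$ has mean $O(1/k^2)$: on expanding the averages, any term in which a sample index occurs exactly once has mean zero. Taking expectations therefore gives
$$E(\Delta)=O(1/k),\qquad E(\Delta^2)=Var(L(Z))/k+O(1/k^2).$$
Finally, $\sqrt k\,E|\Delta-L(\xi)|\to0$, so the central limit theorem for $L(\xi)$ carries over to $\Delta$. $\square$

## Appendix B. Proof of Lemma 3

Write two independent standard normals as $R\cos\alpha$ and $R\sin\alpha$. The angle $\alpha$ is uniform and independent of $R$, and
$$E(R^p)=\int_0^\infty r^{p+1}e^{-r^2/2}dr=2^{p/2}\,\Gamma(1+p/2).$$
By the subtraction formula for the sine, the pair
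$$y=R\sin\alpha,\qquad x=R\sin(\alpha-\theta)$$
is standard bivariate normal with correlation $\cos\theta$.

Adding $\pi$ to $\alpha$ negates both $x$ and $y$, so in computing (4) we may take $\alpha$ uniform on $(0,\pi)$. On that interval $y>0$, and $x<0$ exactly when $\alpha<\theta$. Hence
$$E\big(|y|^p1_{xy<0}\big)=E(R^p)\cdot\frac1\pi\int_0^\theta\sin^pt\,dt,$$
which is (4). For $p=1,2,3$, the values of $E(R^p)$ are $\sqrt{\pi/2}$, $2$ and $3\sqrt{\pi/2}$. These give (5)–(7), where the last integral is $3\int_\rho^1(1-s^2)\,ds=2-3\rho+\rho^3$. $\square$

## Appendix C. Proof of Theorems 4 and 5

Let $a$ be either $w$ or $g$, and let $\mu=E(a)$. Let $(\xi_1,\xi_2)$ be the average of the vectors $(a_j-\mu,\ y_j^2-1)$. Then
$$\frac{\sum_ja_j}{\sqrt k\sqrt{\sum_jy_j^2}}=\frac{\mu+\xi_1}{\sqrt{1+\xi_2}}.$$
Since $|a|\le\sqrt{2\pi}\,|y|$, the left side is bounded by $\sqrt{2\pi}$ by Cauchy–Schwarz. The right side is smooth near $\xi=0$, with linear part $\xi_1-\mu\xi_2/2$. By Lemma 1 and $Var(y^2)=2$, the ratio estimates $\mu$ with variance factor
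$$Var\Big(a-\frac\mu2y^2\Big)=Var(a)-\mu E(ay^2)+\frac32\mu^2.\tag{9}$$

**Theorem 5.** Take $a=w$. By (5) and (6), $\mu=1-\rho$ and $Var(w)=V_s$. By (7), the factor (9) is
$$V_s-(1-\rho)^2\Big[(1-\rho)(2+\rho)-\frac32\Big]=V_{s,n}.\qquad\square$$

**Theorem 4.** Take $a=g=\sqrt{\pi/2}\,|y|-w$. Since $E|y|=\sqrt{2/\pi}$ and $E|y|^3=2\sqrt{2/\pi}$, equations (5) and (7) give
$$E(g)=\rho,\qquad E(gy^2)=3\rho-\rho^3.$$
Together with $T^2=y^2$, these give the four moments of $T$ and $Var(g)=V_g$. The factor (9) is $V_g-\rho(3\rho-\rho^3)+\frac32\rho^2=V_{g,n}$. $\square$

## Appendix D. Proof of Lemma 6

Let $\theta\to0$, so that $1-\rho\sim\theta^2/2$. By (6) and (8), both $V_s$ and $V_{s,n}$ equal
$$4\int_0^\theta\sin^2t\,dt+O(\theta^4)\sim\frac43\theta^3.$$
By (3), $V_1\sim\pi\theta^3$. This gives the limit $\frac4{3\pi}$.

It also gives $V_1\sim2\sqrt2\,\pi(1-\rho)^{3/2}$, and the case $\rho\to-1$ follows because $V_1$ is even in $\rho$. The factors $V_g$ and $V_{g,n}$ have the positive limits $\frac{\pi-2}2$ and $\frac{\pi-3}2$, so their ratios to $V_1$ diverge.

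At $\rho=0$, substitution gives $V_1=\frac{\pi^2}4$, $V_m=V_g=V_{g,n}=\frac\pi2$, $V_s=\pi-1$ and $V_{s,n}=\pi-\frac32$. $\square$

## Appendix E. Proof of Theorem 2

**The likelihood.** Given $y$, the variable $x$ is $N(\rho y,1-\rho^2)$. One observation therefore has likelihood $\phi(y)\Phi(cT)$, and $T$ has the skew-normal density $2\phi(t)\Phi(ct)$ (Azzalini, 1985). At a trial value $b$ of the parameter $c$, the average log-likelihood has derivative
$$S(b)=\frac1k\sum_{j=1}^kT_j\,h(bT_j).$$

We have $h'(t)=-h(t)(t+h(t))$, which is negative because $t\Phi(t)+\phi(t)=\int_{-\infty}^t\Phi>0$. So the log-likelihood is strictly concave in $b$. If the $T_j$ take both signs, it tends to $-\infty$ at both ends and is maximized at the unique zero of $S$. Otherwise it is monotone, and $\hat\rho_m$ is the common sign. By (2), this has probability $(\theta/\pi)^k+(1-\theta/\pi)^k$.

**The information.** For $p=1,3$,
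$$E\big(T^ph(cT)\big)=2\int_{-\infty}^\infty t^p\phi(t)\phi(ct)\,dt=0,$$
since the integrand is odd. The first and third terms of Li's formula for $1/V_m$ are multiples of these expectations. It also follows that $E\,S(c)=0$ and $E\,S'(c)=-I$, where
$$I=E\big(T^2h^2(cT)\big)=Var\big(Th(cT)\big)>0.$$

**The expansion.** Since $h(t)\sim|t|$ as $t\to-\infty$ and $h$ is positive and decreasing, $h(t)=O(1+|t|)$. By the formula for $h'$, every derivative of $h$ then has polynomial growth. Hence there is a fixed polynomial $P$ such that $|S'''(b)|\le M:=\frac1k\sum_jP(T_j)$ for $|b-c|\le1$.

Let $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$ be the vector $(S(c),S'(c),S''(c),M)$ minus its mean, and put $J=E\,S''(c)$. Then $\xi$ is an average of iid centered vectors with all moments finite. For $|\xi|\le1$ and $|d|\le1$, Taylor's theorem gives
$$S(c+d)=\xi_0+(\xi_1-I)d+\tfrac12(J+\xi_2)d^2+O(|d|^3).\tag{10}$$

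At $d=\pm2|\xi|/I$, this equals $\xi_0\mp2|\xi|+O(|\xi|^2)$. So for all sufficiently small $|\xi|$, the zero $\hat c=c+d$ exists and satisfies $|d|\le2|\xi|/I$. Inserting this bound in (10) gives $d=\xi_0/I+O(|\xi|^2)$, and inserting that in turn gives
$$\hat c-c=\frac{\xi_0}I+\frac{\xi_0\xi_1}{I^2}+\frac{J\xi_0^2}{2I^3}+O(|\xi|^3).$$

The map $b\mapsto b/\sqrt{1+b^2}$ is smooth, with derivative $(1-\rho^2)^{3/2}$ at $c$. Since $|\hat\rho_m|\le1$, Lemma 1 applies with $L(\xi)=(1-\rho^2)^{3/2}\xi_0/I$. The variance factor is $(1-\rho^2)^3/I=V_m$. $\square$

## References

A. Azzalini. A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics*, 12:171–178, 1985.

M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, pages 380–388, 2002.

Y. Cho and L. K. Saul. Analysis and extension of arc-cosine kernels for large margin classification. arXiv:1112.3712, 2011.

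H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

W. Dong, M. Charikar, and K. Li. Asymmetric distance estimation with sketches for similarity search in high-dimensional spaces. In *SIGIR*, 2008.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

J. Hurt. Asymptotic expansions of functions of statistics. *Aplikace matematiky*, 21(6):444–456, 1976.

P. Li. Sign-full random projections. arXiv:1805.00533, 2018. Conference version in *AAAI*, 2019. Statement numbers above refer to the body of the arXiv version.

W. F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167, 1899.

J. A. Wellner and R. T. Smythe. Computing the covariance of two Brownian area integrals. *Statistica Neerlandica*, 56, 2002.
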